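# Closures of n-step and mixed n-step MIR inequalities: Polyhedrality for boundedly many steps or rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The n-step mixed integer rounding (MIR) cuts of Kianfar and Fathi, and the mixed n-step MIR cuts of Sanjeevi and Kianfar, depend on a choice of base rows, a number of steps and a vector of real parameters. We study the combined effect of all these choices on a rational polyhedron with $N$ nonnegative integer variables and any number of nonnegative continuous variables. We show that the single-row n-step MIR closure is the closure under explicit two-term disjunctions: splits in which one side is strengthened by integer division. We deduce that single-row cuts never need more than $N$ steps, and show that this bound is sharp. We then prove that the mixed n-step MIR closure is a rational polyhedron whenever the number of steps or the number of mixed rows is bounded. With neither bounded, we prove polyhedrality in two settings: for mixed cuts with divisible parameters taken together with all single-row cuts, and for pure integer programs when each row may have its own parameters.

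*Keywords:* Mixed n-step MIR; Mixing; Closure; Disjunctive cuts; Mixed integer programming

## 1. Introduction

Two theorems underlie our understanding of MIR cuts. They are equivalent to split cuts [1,2], and the closure of a rational polyhedron under them is again a rational polyhedron [3]. In this paper we establish counterparts of both theorems for the multi-step generalizations of MIR. Throughout,

$$P=\{(x,s)\in\mathbb R_+^N\times\mathbb R_+^L: Ax+Gs=b\},\qquad X=P\cap(\mathbb Z^N\times\mathbb R^L),$$

where $N\ge1$, $L\ge0$, the data are rational and $P\neq\emptyset$.

Dash and Günlük [4] introduced the 2-step MIR inequalities, and Kianfar and Fathi [5] extended them to any number $n$ of steps. Günlük and Pochet [6] showed how to mix the MIR inequalities of several rows. Sanjeevi and Kianfar [7] combined the two constructions. A cut in their family is obtained by choosing $r$ base rows and parameters $\alpha_1,\dots,\alpha_n$ common to these rows. As they point out, infinitely many parameter choices are available even when the rows are fixed. This raises three questions. What do these cuts mean geometrically? Do further steps keep helping? Do finitely many inequalities capture their combined effect?

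The closest earlier result is due to Dash and Günlük [8], who proved that the mixing closure, which corresponds to $n=1$, is a polyhedron. The choice of the 2-step parameter for one given row was studied in [9]. Polyhedrality is also known for closures defined by lattice-free sets of bounded max-facet-width, by multi-branch splits and by lattices [10–12]. Those theorems concern all cuts valid for certain disjunctions. They do not cover the present families, since a subfamily of cuts need not inherit polyhedrality.

Let $C_n$ be the closure of $P$ under single-row cuts with at most $n$ steps. We first show that $C_n$ is the intersection of the closed convex hulls of the sets

$$\{(x,s)\in P:\pi x\ge\pi_0\}\ \cup\ \Big\{(x,s)\in P:\Big\lfloor \frac{\pi}{K_j}\Big\rfloor x\le\frac{\pi_0}{K_j}-1,\ j=1,\dots,n\Big\},\tag{1}$$

where $(\pi,\pi_0)\in\mathbb Z^{N+1}$ and the positive integers $K_j$ satisfy $1=K_n\mid K_{n-1}\mid\cdots\mid K_1\mid\pi_0$ (Section 3). The real parameters turn out to encode linear programming multipliers. It follows that $C_n=C_N$ for all $n\ge N$ (Section 4).

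Next we prove that mixed cuts can be generated from integral parameters with $\alpha_n$ bounded by a constant. The constant depends only on $P$ and on the number of non-integral ratios $\alpha_{j-1}/\alpha_j$, and not on the number of rows (Section 5). The proof treats the rows as the scenarios of a two-stage stochastic integer program, and uses a decomposition idea of Hemmecke and Schultz [13] and Klein [14].

This leads to our main theorem: the closure under cuts with at most $n$ steps and $r$ rows is a rational polyhedron whenever $n$ or $r$ is finite (Section 6). We also settle two cases in which both are infinite. The first is that of divisible parameters, with all single-row cuts included. The second is that of pure integer programs with row-dependent parameters. We do not settle the case of arbitrary common parameters with both $n$ and $r$ infinite.

Finally, we show that $N$ steps can be necessary (Section 7). Section 2 fixes the definitions.

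## 2. Necessary background

For an affine function $f$ of $(x,s)$, we write $f\succeq0$ if $f\ge0$ on $P$. An *integral function* has the form $\pi x-\pi_0$ with $(\pi,\pi_0)\in\mathbb Z^{N+1}$. A *nonnegative form* is a linear function with nonnegative coefficients and no constant term. By Farkas' lemma, $f\succeq0$ if and only if $f$ agrees on $P$ with a nonnegative form plus a nonnegative constant.

For a positive vector $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R$, put $\beta^{(0)}=\beta$ and

$$\beta^{(j)}=\beta^{(j-1)}-\alpha_j\lfloor\beta^{(j-1)}/\alpha_j\rfloor,\qquad k_j=\lceil\beta^{(j-1)}/\alpha_j\rceil,\qquad\gamma=\beta^{(n)}.$$

The *n-step MIR conditions* are $\gamma>0$ and $k_j\alpha_j\le\alpha_{j-1}$ for $j=2,\dots,n$.

**Definition 1.** A *base row* is an inequality $\sum_{j=1}^n\alpha_jy_j+v\ge\beta$ that is valid for $P$ and satisfies the n-step MIR conditions. Here $y_1$ is a linear integral function, $y_2,\dots,y_n$ are integral nonnegative forms, and $v$ is a nonnegative form in $(x,s)$. Put

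$$z_1=y_1-k_1,\qquad z_j=k_jz_{j-1}+y_j,\quad j=2,\dots,n.\tag{2}$$

Take base rows $i=1,\dots,r$ with the same $\alpha$ and $v$, ordered so that $0=\gamma_0<\gamma_1\le\dots\le\gamma_r$. Their *type I and type II mixed n-step MIR cuts* are

$$v+\sum_{i=1}^r(\gamma_i-\gamma_{i-1})z^i_n\ge0,\tag{3}$$

$$v+\sum_{i=1}^r(\gamma_i-\gamma_{i-1})z^i_n+(\alpha_n-\gamma_r)(z_n^1+1)\ge0.\tag{4}$$

These are inequalities (12) and (13) of [7], where $-z^i_n$ is denoted by $\phi^i$. They are valid for $X$ by [7, Theorem 2]. For $r=1$, inequality (3) is the *n-step MIR cut* $v+\gamma z_n\ge0$. We write either type as $f\ge0$, where

$$f=v+\sum_{i=1}^r\Delta_iz_n^i+\kappa,\qquad \Delta_i\ge0,\quad\kappa\ge0,\quad\sum_i\Delta_i\le\alpha_n.\tag{5}$$

For $n,r\in\{1,2,\dots,\infty\}$, let $C_n$ be the set of points of $P$ that satisfy all single-row cuts (3) with at most $n$ steps, and let $C_0=P$. Let $M(n,r)$ be the set of points of $P$ that satisfy all cuts (3) and (4) with at most $n$ steps and $r$ rows.

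It is convenient to regard the functions $z_j$ as the primary objects. A *chain* is a sequence $z=(z_1,\dots,z_n)$ of integral functions, with positive integers $k_2,\dots,k_n$, such that each $y_j=z_j-k_jz_{j-1}$ is a nonnegative form. A nonempty subsequence of a chain is a chain. With $K_j=\prod_{l>j}k_l$, we have that

$$z_n-K_jz_j\ \text{ is a nonnegative form.}\tag{6}$$

Put $\zeta_j=z_j+1$ and $\eta_j=y_j-k_j+1$, so that $\eta_1=\zeta_1$ and $\eta_j=\zeta_j-k_j\zeta_{j-1}$. In a base row $\beta=\sum_j\alpha_j(k_j-1)+\gamma$. Hence

$$\sum_j\alpha_jy_j-\beta=\sum_j\alpha_j\eta_j-\gamma=\sum_jc_j\zeta_j-\gamma,\tag{7}$$

where $c_n=\alpha_n$ and $c_j=\alpha_j-k_{j+1}\alpha_{j+1}\ge0$ for $j<n$.

Conversely, take a chain, a vector $\alpha$ with $\alpha_{j-1}\ge k_j\alpha_j$, and $0<\gamma<\alpha_n$. By downward induction, $0<\sum_{l>j}\alpha_l(k_l-1)+\gamma<\alpha_j$ for $j=1,\dots,n$. These numbers are therefore the remainders $\beta^{(j)}$ of $\beta=\sum_j\alpha_j(k_j-1)+\gamma$, and the n-step MIR conditions hold.

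Thus a cut is specified by its type, by $r$ chains, and by a solution $(\alpha,v,\gamma)$ of

$$\alpha_{j-1}\ge k^i_j\alpha_j,\qquad v\ge0,\qquad0\le\gamma_1\le\dots\le\gamma_r\le\alpha_n,\qquad\sum_j\alpha_j\eta^i_j+v-\gamma_i\succeq0\tag{8}$$

that is *proper*, meaning $\gamma_1>0$ and $\gamma_r<\alpha_n$. Here $v$ is identified with its coefficient vector. For fixed type and chains, the function $f$ in (5) depends linearly on $(\alpha,v,\gamma)$.

Call a cut *reduced* if the coefficient of each $x_t$ is less than $\alpha_n$ in $v$, and at most $k^i_j-1$ in $y^i_j$ for all $i$ and all $j\ge2$.

**Lemma 2.** *Every cut is implied on $P$ by a reduced cut of the same type with the same $\alpha$ and $\beta_1,\dots,\beta_r$.*

**Proof.** While the coefficient of $x_t$ in $v$ is at least $\alpha_n$, subtract $\alpha_nx_t$ from $v$ and add $x_t$ to every $y_n^i$. The base rows are unchanged, and $f$ changes by $(\sum_i\Delta_i-\alpha_n)x_t\le0$.

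Then take $j=n,\dots,2$ in turn. While the coefficient of $x_t$ in $y^i_j$ is at least $k_j^i$, subtract $k^i_jx_t$ from $y^i_j$ and add $x_t$ to $y^i_{j-1}$. This preserves $z_n^i$ and adds $c^i_{j-1}x_t\ge0$ to the left-hand side of row $i$. □

**Remark 1.** The cuts obtained by applying the mixed n-step MIR function of [7, Section 5] to valid inequalities of $P$ have the form in Definition 1 by construction. Conversely, in a reduced cut the coefficients of $x_t$ in $y_1^i,\dots,y_n^i$ and $v$ are the successive quotients and the last remainder of its coefficient in row $i$. This is one of the substitutions over which that function minimizes. The two descriptions therefore give the same closures.

## 3. n-step MIR cuts as disjunctive cuts

For a chain $z$ of length $n$, define

$$P^+(z)=P\cap\{z_n\ge0\},\qquad P^-(z)=P\cap\{\zeta_1\le0,\dots,\zeta_n\le0\},$$

and let $D(z)$ be the closed convex hull of their union. If $z_n<0$ at a point of $X$, then (6) and integrality give $z_j\le-1$ for all $j$. Hence $X\subseteq P^+(z)\cup P^-(z)$.

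**Lemma 3.** *Let $z$ be a chain of length $n$, and let $\theta,\mu_1,\dots,\mu_n\ge0$. If $f-\theta z_n\succeq0$ and $f+\sum_j\mu_j\zeta_j\succeq0$, then $f\ge0$ on $C_n$.*

**Proof.** We use induction on $n$. On $P$, write $f-\theta z_n=v+\kappa$ with a nonnegative form $v$ and a constant $\kappa\ge0$. Put

$$\gamma=\theta-\kappa,\qquad c=\theta+\mu_n,\qquad g_t=v-\gamma+t\zeta_n.$$

Then $f=g_\theta$ on $P$, and

$$g_c+\sum_{j<n}\mu_j\zeta_j\succeq0.\tag{9}$$

Since $\max\{\gamma,0\}\le\theta\le c$, it suffices to show that $g_t\ge0$ on $C_n$ for $t=c$ and for $t=\max\{\gamma,0\}$.

If $n=1$, then $g_c\succeq0$ by (9). If $n\ge2$, then

$$g_c-ck_nz_{n-1}=v+cy_n+c-\gamma\succeq0.$$

Together with (9) and the induction hypothesis, this gives $g_c\ge0$ on $C_{n-1}$.

If $\gamma\le0$, then $g_0\succeq0$. Otherwise put $\alpha_n=c$ and $\alpha_j=\mu_j+k_{j+1}\alpha_{j+1}$ for $j<n$. By (7) and (9), $(\alpha,v,\gamma')$ is a proper solution of (8) for every $\gamma'\in(0,\gamma)$. Hence $v+\gamma'z_n\ge0$ on $C_n$. Letting $\gamma'\to\gamma$ gives $g_\gamma\ge0$ on $C_n$. □

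The argument for $g_c$ also shows that every solution of (8), proper or not, satisfies

$$\alpha_n\zeta^i_n+v-\gamma_i\ge0\quad\text{on }C_{n-1},\qquad i=1,\dots,r.\tag{10}$$

In particular, single-row type II cuts are redundant, and $M(n,1)=C_n$.

**Theorem 4.** *For finite $n$, the set $C_n$ is the intersection of the sets $D(z)$ over all chains of length $n$. It is also the intersection of the closed convex hulls of the sets (1).*

**Proof.** A shorter chain can be extended by repeating its last function, which does not change $D(z)$. The cut $v+\gamma z_n\ge0$ clearly holds on $P^+(z)$. On $P^-(z)$, the base row and (7) give

$$v\ge\gamma-\alpha_n\zeta_n\ge\gamma-\gamma\zeta_n=-\gamma z_n.$$

So the intersection is contained in $C_n$.

We now show that $C_n\subseteq D(z)$. If $P^+(z)$ and $P^-(z)$ are nonempty, linear programming duality supplies the multipliers of Lemma 3 for every inequality $f\ge0$ valid for $D(z)$.

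If $P^+(z)=\emptyset$, then by (6) there is an $\varepsilon>0$ such that $z_j\le-\varepsilon$ on $P$ for all $j$. Apply Lemma 3 to the chain $(z_j)$ with $f=-\zeta_j$, $\theta=1/\varepsilon$ and $\mu_1=1$. This gives $C_n\subseteq P^-(z)$.

If $P^-(z)=\emptyset$, then $\sum_j\mu_j\zeta_j-1\succeq0$ for some nonzero $\mu\ge0$. Let $h$ be the last index with $\mu_h>0$, and let $\theta=\min\{1,\mu_h\}$. Apply Lemma 3 to $(z_1,\dots,z_h)$ with $f=\theta z_h$ and with $\mu_h$ replaced by $\mu_h-\theta$. This gives $z_h\ge0$ on $C_n$, so $C_n\subseteq P^+(z)$ by (6).

For the second statement, write $z_n=\pi x-\pi_0$. By (6), $K_j$ divides $\pi_0$, and $z_j\le\lfloor\pi/K_j\rfloor x-\pi_0/K_j$ for $x\ge0$. The functions on the right form a chain for any data as in (1). Passing to this chain preserves $P^+$ and can only shrink $P^-$. □

**Example 1.** The row $31x_1+10x_2+3x_3+s\ge89$ from [7, Example 1] has the 3-step MIR cut $9x_1+3x_2+x_3+s\ge27$. Take $\pi=(9,3,1)$, $\pi_0=27$ and $K=(9,3,1)$. The cut is immediate on the first set in (1). The second set is given by

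$$x_1\le2,\qquad3x_1+x_2\le8,\qquad9x_1+3x_2+x_3\le26.$$

Subtracting these inequalities from the row, with multipliers $1,1,2$, gives the cut. □

## 4. A bound on the number of steps

**Theorem 5.** *Let $d$ be the dimension of the projection of $P$ onto the $x$-space, and let $n^*=\min\{N,d+1\}$. Then $C_\infty=C_{n^*}$.*

**Proof.** Let $z$ be a chain of any length $n$, and let $f\ge0$ be valid for $D(z)$. By Theorem 4, it suffices to show that $f\ge0$ on $C_{n^*}$. Let $\Omega$ be the projection of $P\cap\{f<0\}$ onto the $x$-space. We may assume $\Omega\ne\emptyset$. The convex sets $\Omega$ and $H_j=\{x\in\mathbb R^N:\zeta_j\le0\}$, $j=1,\dots,n$, have no common point.

We claim that $\bigcap_jH_j\neq\emptyset$. Otherwise $\sum_j\mu_j\zeta_j$ is a positive constant for some $\mu\ge0$. Evaluating at $x=0$ shows that some $z_j(0)\ge0$, so $z_n(0)\ge0$. Let $\pi$ be the linear part of $z_n$. Comparing linear parts and using (6), we get $0\le(\sum_j\mu_j/K_j)\pi$. Hence $z_n\ge0$ on $P$, and $\Omega=\emptyset$, a contradiction.

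By the claim and Helly's theorem in $\mathbb R^N$, there is a nonempty set $J$ of at most $N$ indices such that $\Omega\cap\bigcap_{j\in J}H_j=\emptyset$. Helly's theorem in the affine hull of the projection of $P$ gives such a set with at most $d+1$ indices. Take the smaller one, and let $z_J$ be the corresponding subchain.

Then $f\ge0$ on $P^-(z_J)$. Also $P^+(z_J)\subseteq P^+(z)$ by (6). Thus $f\ge0$ on $D(z_J)$, which contains $C_{n^*}$. □

**Corollary 6.** *If a point in a $d$-dimensional face of $P$ violates a single-row cut with any number of steps, then it violates one with at most $d+1$ steps.*

**Proof.** The face is obtained by setting some variables to zero. Apply Theorem 5 to it. A base row for the face becomes valid for $P$ when a large multiple of these variables is added to $v$, and this does not change the cut on the face. □

## 5. Integral parameters for mixed n-step MIR cuts

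We begin with a decomposition lemma whose bound does not depend on the number of systems. It is a variant of results on two-stage stochastic integer programs [13–15]. We include a proof of the form that we need.

**Lemma 7.** *Let $\mathcal A$ be a finite set of pairs $(B,D)$ of rational matrices, and let $\tau>0$. There is a constant $T$ with the following property. Suppose that a real vector $p\ge0$ and integer vectors $\xi_1,\dots,\xi_r$ satisfy*

$$B_ip+D_i\xi_i\ge e_i,\qquad(B_i,D_i)\in\mathcal A,\quad\|e_i\|_\infty\le\tau,\quad i=1,\dots,r.$$

*Then there are integer vectors $p',\xi'_1,\dots,\xi'_r$ with $0\le p'\le p$ such that, for all $i$,*

$$B_ip'+D_i\xi_i'\ge0,\qquad B_i(p-p')+D_i(\xi_i-\xi_i')\ge e_i,\qquad\|(p-p',\xi_i-\xi_i')\|_\infty\le T.$$

**Proof.** See Appendix. □

A *system* $\mathcal S$ of length $m$ consists of integral functions $E^i_h$, for $i=1,\dots,r$ and $h=1,\dots,m$, and positive integers $\rho_2,\dots,\rho_m$. Let $\Gamma(\mathcal S)$ be the cone of all $(a,v,\gamma)$ that satisfy

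$$a_{h-1}\ge\rho_ha_h,\qquad v\ge0,\qquad0\le\gamma_1\le\dots\le\gamma_r\le a_m,\qquad\sum_ha_hE^i_h+v-\gamma_i\succeq0.$$

A point of this cone has *small tails* if $a_m>0$ and, for all $i$ and $h$, the coefficients and the constant term of $\sum_{l>h}a_lE^i_l-\gamma_i$ lie in $[-a_h,a_h]$.

**Lemma 8.** *Let $\mathcal S$ have length $m$, and let $(a,v,\gamma)\in\Gamma(\mathcal S)$ have small tails. There are a system $\mathcal S^\circ$ with the same $m$ and $r$, and a linear map $\Psi$ with an integer matrix, such that:*

(a) *the entries of $\mathcal S^\circ$ lie in a finite set that depends only on $P$ and $m$;*

(b) *$(a,v,\gamma)\in\Psi(\Gamma(\mathcal S^\circ))\subseteq\Gamma(\mathcal S)$;*

(c) *$\Psi$ leaves the coordinates $a_m$ and $\gamma$ unchanged. If all coefficients of the given $v$ are less than $a_m$, it also leaves the coordinates $v$ unchanged.*

**Proof.** We modify the system and the point in stages $h=1,\dots,m$. Before stage $h$, the entries $E^i_l$ and $\rho_l$ with $l<h$ lie in a finite set that depends only on $P$ and $h$. The quantities $E^i_l,\rho_l,a_l$ with $l\ge h$, and $\gamma$, are still the original ones.

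In stage $h$, put $\hat a_l=a_l/a_h$ and $\hat v=v/a_h$. Regard $p=(\hat a_1,\dots,\hat a_{h-1},\hat v,\rho_h)$ as the common vector, and the coefficient vector of $E^i_h$ as $\xi_i$. These vectors satisfy

$$\sum_{l<h}\hat a_lE^i_l+\hat v+E^i_h+\frac1{a_h}\Big(\sum_{l>h}a_lE_l^i-\gamma_i\Big)\succeq0,\tag{11}$$

$$\hat a_{l-1}\ge\rho_l\hat a_l\quad(2\le l<h),\qquad\hat a_{h-1}\ge\rho_h\ge1.\tag{12}$$

For $h=1$, we omit $\rho_h$ and (12).

Evaluating (11) at the vertices and along the extreme rays of $P$ turns it into finitely many linear inequalities in $(p,\xi_i)$. Their matrices come from a finite set. The last term of (11) supplies the right-hand sides, which are bounded because the tails are small.

Lemma 7 therefore gives an integer vector $p'=(a',v',\rho')$ with $0\le p'\le p$, and integral functions $E'_i$, such that

$$\sum_{l<h}a'_lE^i_l+v'+E'_i\succeq0,\qquad a'_{l-1}\ge\rho_la'_l\quad(2\le l<h),\qquad a'_{h-1}\ge\rho'.\tag{13}$$

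Moreover, $p-p'$ and the functions $E^i_h-E_i'$ satisfy (11)–(12), and they are bounded in terms of $P$ and $h$.

Replace $E_h^i$ by $E_h^i-E'_i$, and $\rho_h$ by $\rho_h-\rho'$. Let $\Psi_h$ be the linear map that adds $a_ha'_l$ to $a_l$ for $l<h$, adds $a_hv'$ to $v$, and fixes all other coordinates. By (13), it maps the new cone into the old one. The preimage of the current point lies in the new cone, by (11)–(12) and $p'\le p$. We take it as the new current point.

The map $\Psi=\Psi_1\cdots\Psi_m$ has the required properties. If all coefficients of $v$ are less than $a_m$, then those of $\hat v$ are less than 1, so $v'=0$ in every stage. □

**Lemma 9.** *Let $\mathcal L$ be a finite set of rational linear functions of a vector $u$. There is a positive integer $H$ such that the following holds for every $r$. Any cone defined by*

$$u\ge0,\qquad0\le\gamma_1\le\dots\le\gamma_r\le u_1,$$

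*and by some inequalities of the forms $\ell(u)\ge0$ and $\gamma_i\le\ell(u)$ with $\ell\in\mathcal L$, is generated by integer vectors $(u,\gamma)$ with $u_1\in\{0,H\}$.*

**Proof.** See Appendix. □

A *break* of $\alpha$ is an index $j\ge2$ with $\alpha_{j-1}/\alpha_j\notin\mathbb Z$. The parameters are *divisible* if there are no breaks.

**Theorem 10.** *For every integer $q\ge0$ there is a positive integer $H=H(P,q)$ with the following property. Let $f\ge0$ be a reduced cut with at most $q$ breaks, and with any numbers of steps and rows. Then $f$ is a nonnegative combination of nonnegative forms and of functions $f'$ such that:*

(a) *$f'$ is given by (5), with the type and chains of $f$, at an integer solution of (8) with $\alpha_n=H$;*

(b) *$f'\ge0$ is a limit of cuts with these chains and at most $q$ breaks.*

**Proof.** The breaks divide $\{1,\dots,n\}$ into $m\le q+1$ blocks of consecutive indices. Let $a_h$ be the last parameter of block $h$. In this block, $\alpha_j=\omega_ja_h$ with positive integers $\omega_j$. Define

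$$E^i_h=\sum_{j\text{ in block }h}\omega_j\eta^i_j.$$

For $h\ge2$, let $\rho_h=\omega_j\max_ik^i_j$, where $j$ is the first index of block $h$. The cone $\Gamma(\mathcal S)$ of this system is exactly the set of solutions of (8) that keep the ratios within each block.

Since the cut is reduced, the coefficients of $\sum_{l>j}\alpha_l\eta_l^i-\gamma_i$ lie between $0$ and $\sum_{l>j}\alpha_l(k^i_l-1)<\alpha_j$. Its constant term is $-\beta_i^{(j)}$. Thus the point defining $f$ has small tails, and Lemma 8 applies.

Write the constraints of $\Gamma(\mathcal S^\circ)$ using the vertices and extreme rays of $P$. They have the form in Lemma 9, with $u=(a,v)$ ordered so that $u_1=a_m$. The set $\mathcal L$ depends only on $P$ and $m$. Let $H$ be a common multiple of the resulting integers for $m\le q+1$.

Decompose the preimage of our point into the generators of Lemma 9, and apply $\Psi$. This expresses the point as a nonnegative combination of integer points of $\Gamma(\mathcal S)$ with $\alpha_n\in\{0,H\}$. If $\alpha_n=0$, then $\gamma=0$ and the function (5) is the nonnegative form $v$. This proves (a).

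Every point in the relative interior of the segment from a generator to the original point is a proper solution of (8) with at most $q$ breaks. This proves (b). □

## 6. Polyhedrality of the closures

The last ingredient is a standard application of Dickson's lemma, which states that every subset of $\mathbb Z^t_+$ has finitely many minimal elements. See [10] for its use in the study of closures.

**Lemma 11.** *Let $R\subseteq P$ be a rational polyhedron and $H$ a positive integer. Let $\mathcal F$ be a set of affine functions with integer coefficients, each at least $-H$ on $R$. Then $R\cap\{f\ge0\text{ for all }f\in\mathcal F\}$ is defined within $R$ by finitely many members of $\mathcal F$.*

**Proof.** Assume $R\ne\emptyset$, and let $\delta$ be a common denominator of its vertices. Associate with $f$ the values $\delta(f(w)+H)$ at the vertices $w$, and its slopes along fixed integer generators of the extreme rays. These are nonnegative integers. If the vector of $f$ is at least that of $f'$, then $f\ge f'$ on $R$. It therefore suffices to keep one function for each minimal vector. □

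**Theorem 12.** *The following sets are rational polyhedra:*

(a) *$C_n$, for every $n\le\infty$;*

(b) *$M(n,r)$, whenever at least one of $n$ and $r$ is finite;*

(c) *for every finite $q$, the set of points of $C_\infty$ that satisfy all mixed cuts with at most $q$ breaks, with no bound on the numbers of steps and rows.*

**Proof.** Fix $n,r\le\infty$ and a finite $q$. Let $R=C_{n-1}$, with $R=C_\infty$ if $n=\infty$. Let $R'$ be the set of points of $R$ that satisfy all cuts with at most $n$ steps, $r$ rows and $q$ breaks. We claim that if $R$ is a rational polyhedron, then so is $R'$.

By Lemma 2 and Theorem 10, $R'$ is defined within $R$ by the inequalities $f'\ge0$ of that theorem. They imply the cuts by part (a) of that theorem, and they are valid for $R'$ by part (b). Each $f'$ has integer coefficients. By (10), $v+Hz^i_n\ge-H$ on $R$, where $z^i_n$ denotes the last function of chain $i$. Hence, on $R$,

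$$Hf'=\Big(H-\sum_i\Delta_i\Big)v+\sum_i\Delta_i(v+Hz_n^i)+H\kappa\ge-H^2.\tag{14}$$

The claim follows from Lemma 11.

For finite $n$, part (a) follows by induction, taking $r=1$ and $q=n-1$. For $n=\infty$, it then follows from Theorem 5. Part (c) is now the claim with $n=r=\infty$. Part (b) for finite $n$ is the claim with $q=n-1$, since $M(n,r)\subseteq C_{n-1}$.

It remains to treat $M(\infty,r)$ for finite $r$. This set is contained in $C_\infty$. So it suffices to show that every cut with at most $r$ rows can be obtained with at most $r(N+1)$ breaks.

Consider such a cut, with $n$ steps. For $j<n$, put

$$d_j=\alpha_j-\big(\max_ik^i_{j+1}\big)\alpha_{j+1}\ge0.$$

Keep the chains, $v$, $\gamma$ and $\alpha_n$ fixed. The coefficient vectors of the functions $\sum_j\alpha_j\eta^i_j$ together have the form $S_0+\sum_{j<n}d_jS_j$, with fixed vectors $S_j$ of dimension at most $r(N+1)$. By Carathéodory's theorem, the same vector is obtained from some $d\ge0$ with at most $r(N+1)$ nonzero entries. The corresponding $\alpha$ satisfies (8) and gives the same cut. Whenever $d_j=0$, the ratio $\alpha_j/\alpha_{j+1}$ is an integer. □

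By (10), mixing only requires the rows to share $v$ and their last parameter. We may therefore let each row have its own number of steps and its own remaining parameters. Inequalities (3) and (4), written with the last function of each chain, remain valid for $X$, since they are the mixing inequalities of [6] for the rows (10). We call them *row-dependent cuts*. They include all cuts of Definition 1.

**Theorem 13.** *If $L=0$, the closure of $P$ under all row-dependent cuts, with no bound on the numbers of steps and rows, is a rational polyhedron.*

**Proof.** Consider a row-dependent cut with common last parameter $\bar\alpha$. In each row, Carathéodory's theorem allows us to write the sum $\sum_{j<n}c_j\zeta_j$ in (7) with at most $N+1$ terms. Passing to a subchain, we may assume that each row has at most $N+2$ steps. The operations in the proof of Lemma 2 then make the cut reduced. As $L=0$, all coefficients of $v$ are now less than $\bar\alpha$.

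Apply Lemma 8 to each row separately, with $E_h=\eta_h$ and $\rho_h=k_h$. The map $\Psi$ fixes $(\bar\alpha,v,\gamma_i)$. Let $\Gamma_i$ be the projection of the resulting cone $\Gamma(\mathcal S^\circ)$ onto these coordinates. It contains the given point, and each of its points extends to a solution of (8) for chain $i$.

The cones $\Gamma_i$ belong to a finite list that depends only on $P$. Each is closed under decreasing $\gamma_i$ to zero. Their constraints, together with $\gamma_1\le\dots\le\gamma_r$, therefore have the form in Lemma 9 with $u=(\bar\alpha,v)$.

As in Theorem 10, the cut is implied by inequalities $f'\ge0$ that are limits of row-dependent cuts and have integral $v,\gamma$ and $\bar\alpha=H$. Here $H$ depends only on $P$. By (14), $f'\ge-H$ on $C_\infty$. Since the closure is contained in $C_\infty$, Theorem 12(a) and Lemma 11 complete the proof. □

## 7. Sharpness of the bound on the number of steps

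**Theorem 14.** *For every $n\ge2$ there is a polyhedron $P$ with one equation and $N=n$ integer variables for which $C_n\ne C_{n-1}$.*

**Proof.** Let $\alpha_n=2$ and $\alpha_j=2\alpha_{j+1}+1$ for $j<n$. Define $P$ by

$$\sum_j\alpha_jx_j+s_1-s_2=1+\sum_j\alpha_j.$$

Take $y_j=x_j$ and $v=s_1$, so that all $k_j=2$ and $\gamma=1$. Put $\sigma=\sum_j\zeta_j$. By (7), the n-step MIR cut is $f\ge0$, where $f=s_1+z_n=s_2-\sigma$ on $P$. The projection of $P\cap\{f<0\}$ is

$$\Omega=\{x\ge0:z_n<0,\ \sigma>0\}.$$

We have $x_1=\zeta_1+1$ and $x_j=\zeta_j-2\zeta_{j-1}+1$, so $\zeta$ is a unimodular coordinate system. Let $p$ be the point $\zeta=0$. Let $q_l$ have $\zeta_j=0$ for $j<l$ and $\zeta_j=1$ for $j\ge l$. The points $p,q_1,\dots,q_n$ are affinely independent, lie in the closure of $\Omega$, and lift to points of $X$ with $f=0$.

Suppose $f\ge0$ on $C_{n-1}$. By the proofs of Theorems 4 and 12, $C_{n-1}$ is defined within $P$ by finitely many inequalities, each valid for $D(z')$ for some chain $z'$ of length less than $n$. On $P$, the function $f$ is a nonnegative combination of their left-hand sides plus a function that is nonnegative on $P$.

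Each term of this sum vanishes at the $n+1$ lifted points. Since $\dim P=n+1$, each is a multiple of $f$ on $P$. The last term is zero because $f$ takes both signs on $P$. Hence $f\ge0$ is valid for a single $D(z')$, where $z'$ has length $m<n$. In particular, $z'_m<0$ on $\Omega$.

Near $p$, the set $\Omega$ coincides with $\{\sigma>0\}$. Thus either $z'_m(p)<0$, or $z'_m$ is a negative multiple of $\sigma$ and is negative at every $q_l$. In both cases $P^-(z')\neq\emptyset$, so

$$f+\sum_{j\in J}\mu_j\zeta'_j\succeq0\tag{15}$$

for some $J\subseteq\{1,\dots,m\}$ and positive $\mu_j$. At any of the points $p,q_1,\dots,q_n$ where $z'_m<0$, all $\zeta'_j$ are nonpositive. There (15) forces $\zeta_j'=0$ for all $j\in J$.

*Case 1: $z'_m$ is a negative multiple of $\sigma$.* For $j\in J$, the function $\zeta'_j$ vanishes at $q_1,\dots,q_n$, so $\zeta'_j=b_jz_n$ with $b_j\in\mathbb Z$. Evaluating (15) at a point with $f<0$ shows that some $b_j\le-1$. For small $\varepsilon>0$, the point $\zeta=(\varepsilon,0,\dots,0)$ lies in $\Omega$ and has $z'_j=-b_j-1\ge0$. By (6), $z'_m\ge0$ there, a contradiction.

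*Case 2: $z'_m(p)<0$.* For $x$ near $p$ we may take $s_2=0$, which gives $f=-\sigma$. By (15), the affine function $\sum_{j\in J}\mu_j\zeta'_j-\sigma$ is nonnegative near $p$. It vanishes at $p$, so

$$\sum_{j\in J}\mu_j\zeta'_j=\sigma.\tag{16}$$

As $\sigma(q_l)>0$, we must have $z'_m(q_l)\ge0$. As $q_l$ is in the closure of $\Omega$, equality holds. Therefore $z'_m$ is a positive multiple of $z_n$.

For $j\in J$, write $\zeta'_j=\sum_lt_l\zeta_l$ with $t\in\mathbb Z^n$. The integer point with $\zeta_l=-1$ and all other coordinates zero has $x\ge0$ and $z_n<0$. So $\zeta'_j\le0$ there, which gives $t_l\ge0$. At $q_1$, (6) gives $\zeta'_j\le1$, so $\sum_lt_l\le1$. Hence each $\zeta_j'$ with $j\in J$ is zero or one of $\zeta_1,\dots,\zeta_n$. By (16), all $n$ of these occur, which contradicts $m<n$. □

## 8. Concluding remarks

We have shown that n-step MIR cuts are equivalent to the cuts from the disjunctions (1), and that a single-row cut never needs more steps than there are integer variables. Mixed n-step MIR cuts have a polyhedral closure as soon as the number of steps or the number of rows is bounded. The constants in Section 5 depend on the data, and we make no claim about the size of these descriptions or about efficient separation.

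Two questions remain. The first is whether $M(\infty,\infty)$ is a polyhedron. By Theorem 12, a counterexample would need cuts with unboundedly many rows and unboundedly many breaks. The second concerns the disjunction (1), which stays valid when $K_1,\dots,K_{n-1}$ are arbitrary positive divisors of $\pi_0$. It would be useful to know how much is gained by dropping the requirement that they divide one another.

## Appendix

**Proof of Lemma 7.** After scaling, we may assume that the matrices are integral. Replace $p$ by $\lfloor p\rfloor$, and $e_i$ by $\lceil e_i-B_i(p-\lfloor p\rfloor)\rceil$. It suffices to treat this integral case, in which only finitely many triples $(B_i,D_i,e_i)$ are possible.

For each triple, consider the integer solutions with $p\ge0$. Each is the sum of a solution from a finite set and a nonnegative integer combination of finitely many *generators* [16]. The generators are integer solutions of the homogeneous system with $p\ge0$. Write each $(p,\xi_i)$ in this way, as one basic solution plus a multiset of generators.

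As long as the $r$ multisets contain submultisets whose $p$-parts have the same nonzero sum, remove these submultisets. Then remove all generators with zero $p$-part. Let $(p',\xi_i')$ be the total removed from multiset $i$. This is a homogeneous solution, and what remains solves the original system. It remains to bound $p^\circ=p-p'$. That also bounds the number of remaining generators, because their $p$-parts are nonnegative and nonzero.

Let $S$ be the finite set of all possible nonzero $p$-parts of generators. Consider each family of subsets of $S$ whose cones have a nonzero common vector. For each such family, fix a nonzero vector that is a nonnegative integer combination of every subset in it. Let $M$ exceed all the coefficients used.

Let $S_i$ consist of the elements of $S$ that occur at least $M$ times as $p$-parts in the remaining multiset $i$. Then $\bigcap_i\operatorname{cone}(S_i)=\{0\}$, since otherwise another removal would be possible. Moreover, $p^\circ$ is within a distance $\delta$ of each $\operatorname{cone}(S_i)$, where $\delta$ depends only on $\mathcal A$ and $\tau$.

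The function $\max_i\operatorname{dist}(\cdot,\operatorname{cone}(S_i))$ is continuous, positively homogeneous, and positive on the unit sphere. Only finitely many families $\{S_i\}$ are possible. Its minimum on the sphere is therefore at least some $\varepsilon>0$ that depends only on $S$. Hence $\|p^\circ\|\le\delta/\varepsilon$. □

**Proof of Lemma 9.** Add the zero function and the coordinate functions to $\mathcal L$. The cone is pointed. Let $(u,\gamma)$ span an extreme ray, so that $u\ne0$.

Suppose that some $\gamma_i$ differs from $\ell(u)$ for every $\ell\in\mathcal L$. Then all entries of $\gamma$ equal to $\gamma_i$ can be increased or decreased together, contradicting extremality. Hence $\gamma_i=\ell_i(u)$ for suitable $\ell_i\in\mathcal L$.

Let $W$ be the linear space defined by all equations $\ell=\ell'$, with $\ell,\ell'\in\mathcal L$, that hold at $u$. For $\tilde u\in W$ near $u$, the point $(\tilde u,\ell_1(\tilde u),\dots,\ell_r(\tilde u))$ keeps all tight constraints tight, and so lies in the cone. Thus $W$ is a line.

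There are finitely many such lines, all rational, and they depend only on $\mathcal L$. On each, choose a nonzero integer vector $u\ge0$ at which all members of $\mathcal L$ are integral. Let $H$ be a common multiple of the nonzero first coordinates of these vectors, and scale the vectors accordingly. □
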